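# How Many Rollouts Measure Sharpening? Finite-Depth Lower Bounds and the Minimax Exponent in the Affine-Logit Model of RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

The affine-logit model of reinforcement learning with verifiable rewards (RLVR) links a prompt's success probabilities before and after training by $\operatorname{logit}q=\beta\operatorname{logit}p+\gamma$, with the difficulty distribution left unspecified. Yang (2026) identifies the sharpening exponent $\beta$ when the number $n$ of base rollouts per prompt tends to infinity. We determine how far that requirement can be relaxed. With $m$ prompts, $n'$ post-RL rollouts per prompt and $3\le n'\le n\le m$, the minimax absolute error for $\beta$, over bounded parameters and uniformly non-degenerate difficulty laws, is
$$\exp\big(-\Theta\big(\min\{nn',\ \sqrt{n\log m},\ \log m\}\big)\big).$$
The rate is the same with or without excess zeros.

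The lower bound comes from a finer result at each individual $\beta$, governed by its best rational approximation. For difficulty laws with a power-law hard tail and no excess zeros, our bounds match up to constants in the exponent, apart from one boundary case. At equal depths, almost every exponent can be estimated with error polynomially small in $m$ once $n$ is of order $\sqrt{\log m}$. The same guarantee for all exponents requires $n$ of order $\log m$. The obstruction sits just above $\beta=1$, the boundary between sharpening and no sharpening.

## 1 Introduction

How many rollouts per prompt does it take to measure how strongly RLVR sharpens a model? Pass@$k$ crossovers are often attributed to sharpening (Yue et al., 2025), and Yang (2026) expresses that account through one exponent $\beta$. In his working model, a hard tail of prompts and $\beta>1$ force the trained model to fall behind its base at large $k$. His Theorem 5 shows that paired counts identify $\beta$, whatever the non-degenerate difficulty law, provided that $n'\ge2$ and $n\to\infty$. He shows that the first condition cannot be dropped. The second is left unexamined, although it is the one that fails when many prompts each receive a handful of rollouts.

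At fixed depth, the table of paired counts records one Laplace transform at the points $c+\beta d$, where $c$ and $d$ are the two success counts. For a simple fraction $\beta$, some of these points coincide, and the coincidences pin $\beta$ down. For a typical $\beta$, about $nn'$ well-separated points constrain the transform so tightly that little ambiguity remains.

The hard case lies between these two. Near a simple fraction, the points form tight clusters. The coincidences are gone, and a finite sample can use only a few points from each cluster. We quantify this effect in both directions and show that it determines the minimax risk.

**Summary of contributions.**

1. **Finite depth suffices at simple fractions (§2).** For any non-degenerate difficulty law, four cells of the count law determine whether $\beta$ is below, at or above $r/s$, for $r<n$ and $s<n'$. The whole triple of Yang's Theorem 5 is identified at $\beta=r/s$ if also $n\ge r+G$, where $G$ is the group size.

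2. **Matching bounds at individual exponents (§3).** We bound how far $\beta$ can move while the count law changes by at most $u$. The lower bound assumes a hard tail and no excess zeros. The upper bound excludes one boundary case. Setting $u=0$ shows that $n\to\infty$ cannot be dropped at any irrational $\beta$.

3. **The minimax exponent (§4).** For $3\le n'\le n\le m$ and a bounded, non-degenerate parameter class, the risk has three regimes. Exponents near $1+e^{-\sqrt{n\log m}}$ are responsible for the middle one.

All proofs are in Appendix A.

## 2 Paired Counts at Fixed Depth: One Laplace Transform on a Grid

Each of $m$ independent prompts has base log-odds $\theta\sim F$, where $F$ is a law on $\mathbb R$. Write $\sigma$ for the logistic function, and put
$$p=\sigma(\theta),\qquad q=\sigma(\beta\theta+\gamma),\qquad \rho=\pi_0(1-p)^G .$$
Here $\beta>0$, $\pi_0\in[0,1)$, and $G\ge1$ is a known integer. The base success probability is $P=p$. The post-RL probability $Q$ is $0$ with probability $\rho$ (an *excess zero*) and is $q$ otherwise. Given $(P,Q)$, we observe independent counts $c\sim\mathrm{Bin}(n,P)$ and $d\sim\mathrm{Bin}(n',Q)$. This is Yang's working model, with $P$ in the open unit interval.

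Write $\vartheta=(F,\beta,\gamma,\pi_0)$, let $\mathsf P_\vartheta$ be the law of $(c,d)$, and let $\bar P(c,d)=\mathsf P_\vartheta(c,d)/\{\binom nc\binom{n'}d\}$. For $d\ge1$, and for all $d$ when $\pi_0=0$,
$$\bar P(c,d)=e^{\gamma d}M(c+\beta d),\qquad M(z)=\int \frac{e^{z\theta}(1-\rho)}{Z(\theta)}\,dF,\tag{1}$$
where $Z(\theta)=(1+e^\theta)^n(1+e^{\beta\theta+\gamma})^{n'}$. We call the numbers $c+\beta d$ *nodes*.

**Proposition 1 (Comparison with a fraction).** *Let $n,n'\ge2$, let $0\le r<n$ and $1\le s<n'$ be integers, and suppose $F$ is not a point mass.*

*(i) The quantity*
$$S=\log\frac{\bar P(1,s+1)\,\bar P(r,1)}{\bar P(0,s+1)\,\bar P(r+1,1)}$$
*has the sign of $s\beta-r$.*

*(ii) If $\beta=r/s$, every parameter with the same count law has the same $(\beta,\gamma)$. It also has the same $\pi_0$ if $n\ge r+G$.*

Taking $r=s=1$ shows that two rollouts from each model identify *whether* $\beta>1$. Measuring $\beta$ is harder.

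## 3 What the Counts Can Resolve: Matching Bounds at Each Exponent

### 3.1 The parameter class and the main bound

Fix $L\ge4$. Let $\Theta_L$ consist of the parameters for which:

- $1/L\le\beta\le L$, $|\gamma|\le L$ and $\pi_0\le1-1/L$;
- $F$ gives mass at least $1/L$ to each of two subintervals of $[-L,L]$ that are at least $1/L$ apart.

The second condition quantifies Yang's assumption of two support points. Our lower bounds also use a hard tail:
$$F(d\theta)\ge e^{L\theta}\,d\theta\quad\text{on }(-\infty,-L).\tag{H}$$
Any law under which $P$ has density asymptotic to a positive multiple of $p^{a-1}$ at zero, with $a>0$, satisfies (H) for large $L$. This includes every Beta law. Throughout, $C$ denotes a constant that depends only on $L$.

For $\vartheta\in\Theta_L$ and $0\le u\le1$, define
$$\omega(\vartheta,u)=\sup\big\{|\tilde\beta-\beta|:\ \tilde\vartheta\in\Theta_{2L},\ \mathrm{TV}(\mathsf P_\vartheta,\mathsf P_{\tilde\vartheta})\le u\big\}.$$
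At $u=0$ this is the radius of the identified set. At $u=1/(2m)$ it measures alternatives that $m$ prompts cannot reliably exclude.

Let $h$ be the minimum of $|s\beta-r|$ over integers $0\le r\le n$ and $1\le s\le n'$. From now on, $(r,s)$ is a minimizer with the smallest $s$. It is a coprime pair. Put
$$\lambda=\max\{n,\log(1/h)\},\qquad \tau=\log(1/u),$$
$$E(\beta,u)=\min\Big\{\tau,\ \ \lambda+nn',\ \ \lambda+\frac{ns\tau}{\lambda}\Big\},\tag{2}$$
with $E=\tau$ when $h=0$.

**Theorem 1 (Resolution at a given exponent).** *Let $n\ge n'\ge3$ and $\vartheta\in\Theta_L$.*

*(i) If $\pi_0=0$, (H) holds and $u\le1/n$, then $\omega(\vartheta,u)\ge e^{-CE(\beta,u)}$. Alternatives with the same $\gamma$ and no excess zeros suffice.*

*(ii) If $\lambda=n$, or if $r<n$ and $s<n'$, then $\omega(\vartheta,u)\le Ce^{-E(\beta,u)/C}$.*

Part (ii) needs neither (H) nor $\pi_0=0$. It omits only the case in which $h<e^{-n}$ and $(r,s)$ lies on the edge of the count table.

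### 3.2 Reading the three terms

The term $\tau$ is ordinary sampling error.

The term $\lambda+nn'$ is the ambiguity left by an exactly known count law. Under the assumptions of (i), it is positive ambiguity whenever $h>0$. Hence, for any Beta difficulty law, $\pi_0=0$ and any irrational $\beta$, **no finite depth identifies $\beta$**.

The ambiguity is nevertheless very small. By the Borel–Cantelli lemma, almost every $\beta$ has $h\ge(n')^{-2}/C_\beta$ for some constant $C_\beta$, so $\lambda=n$ for all large $n$. The identified set then has radius $\exp(-\Theta(nn'))$. The two depths multiply in the exponent.

The third term describes clustering. When $h$ is tiny, the nodes gather around about $ns$ multiples of $1/s$. Using $J$ nodes from a cluster amounts to measuring $J-1$ derivatives of $M$, which amplifies noise by roughly $h^{-J}$. Only $J\approx\tau/\lambda$ nodes per cluster are therefore usable. The table supplies about $ns\tau/\lambda$ constraints in place of $nn'$. Proximity to $r/s$ contributes a further factor $h=e^{-\lambda}$ to the precision.

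## 4 The Hardest Exponents Lie Next to One: Minimax Risk and Rollout Depth

The third term of (2) is smallest when $s=1$ and $\lambda=\sqrt{n\tau}$. No exponent is harder than this, including those omitted from Theorem 1(ii).

**Theorem 2 (Minimax exponent).** *Let $L\ge8$ and $3\le n'\le n\le m$, and put*
$$E^\star=\min\{nn',\ \sqrt{n\log m},\ \log m\}.$$
*Then*
$$e^{-CE^\star}\ \le\ \inf_{\hat\beta}\sup_{\vartheta\in\Theta_L}\mathbb E_\vartheta|\hat\beta-\beta|\ \le\ Ce^{-E^\star/C}.$$
*The lower bound holds even if $\gamma=\pi_0=0$ is known. One estimator attains the upper bound and also has risk at most $Ce^{-E(\beta,1/m)/C}$ at every $\vartheta\in\Theta_L$ covered by Theorem 1(ii).*

For $n=n'$, the table gives the order of the error exponent. The last column is the local rate at almost every fixed $\beta$, for large $n$ and under the assumptions of Theorem 1(i). By Le Cam's inequality, no estimator improves on it at both that parameter and the alternative supplied by the theorem.

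| Depth | Uniformly in $\beta$ | At almost every $\beta$ |
|---|---|---|
| $n\lesssim(\log m)^{1/3}$ | $n^2$ | $n^2$ |
| $(\log m)^{1/3}\lesssim n\lesssim(\log m)^{1/2}$ | $\sqrt{n\log m}$ | $n^2$ |
| $(\log m)^{1/2}\lesssim n\lesssim\log m$ | $\sqrt{n\log m}$ | $\log m$ |
| $\log m\lesssim n\le m$ | $\log m$ | $\log m$ |

At depth $n\asymp\sqrt{\log m}$, a typical exponent is estimated with polynomially small error, while the worst-case error is $\exp(-\Theta((\log m)^{3/4}))$. An analysis of identified sets alone would miss this gap, since their worst-case radius at that depth is already polynomially small.

The lower bounds also apply to any larger model containing these single curves. One example is Yang's Beta-Binomial kernel with infinite precision allowed, where $\beta$ is the conditional-mean slope.

## 5 Related Work

**Identification with an unknown latent law.** Yang (2026, Theorem 5) is the closest result for this model. It assumes $n\to\infty$ and gives no rate. Cui and Xu (2026) show, for latent variable models with flexible latent laws, that small parameter changes can be offset exactly by changing the law. Our model is a one-factor logistic model with two groups of repeated items, and the qualitative failure of identification is of the kind they describe. We add its size, its dependence on rational approximation, and its interaction with sampling noise.

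Cancelling a latent variable between outcomes with equal sufficient statistics goes back to Rasch (1960). Verhelst and Glas (1995) use this with integer discriminations, and Dano, Honoré and Weidner (2025) treat general known loadings. Proposition 1 combines the idea with log-convexity. Dobronyi, Gu and Kim (2021) likewise extract identifying inequalities from positivity of a mixing law. Dhaene and Weidner (2023) construct approximate moment conditions when exact ones are unavailable. We know of no earlier result giving either (2) or the rate in Theorem 2.

**Binomial mixtures and pass@$k$.** Tian, Kong and Valiant (2017), Vinayak et al. (2019) and Lee and Kennedy (2026) give minimax rates for estimating a binomial mixing law. Singh and Singh (2026) study what fixed-rollout pass@$k$ evaluations identify. Our target is the link between two latent probabilities, with the mixing law as a nuisance.

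**Polynomials on exponential curves.** Coman and Poletsky (2010) bound polynomials that are small on $\{(e^z,e^{\beta z}):|z|\le1\}$ in terms of the continued fraction of $\beta$. Their two kinds of test polynomial, a near-cancelling binomial and a polynomial vanishing to high order, have counterparts in Lemma 4, as do their product estimates. We additionally need smallness along the whole real curve and a lower bound at a prescribed point arbitrarily close to it. Blaschke products for exponential sums (see Borwein and Erdélyi, 1995), Christoffel functions (see Nevai, 1986) and the modulus-of-continuity approach to minimax risk (Donoho and Liu, 1991) are classical.

## 6 Conclusion

Within the affine-logit model, the depth needed depends on the question asked.

1. Two rollouts per model identify whether $\beta>1$, for any non-degenerate difficulty law.
2. With a hard tail and no excess zeros, finite depth never identifies an irrational $\beta$. For almost every $\beta$, the ambiguity is $\exp(-\Theta(nn'))$ at large depth.
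3. For $3\le n'\le n\le m$, polynomial accuracy uniformly over $\Theta_L$ is possible exactly when $n\gtrsim\log m$.

**Limitations.** We determine exponents only up to constants, so the $\log m$ regime means polynomial accuracy and does not assert a root-$m$ rate. Theorems 1 and 2 do not cover $n'=2$ or $n'>n$, and Theorem 1(ii) has the stated boundary exception. The upper bounds assume that the working model is correct, whereas Yang's data reject it in favor of a kernel. His main experiments use $n\ge64$ with $m$ in the low thousands, and our results give no reason to doubt those fits on grounds of depth.

## Appendix A Proofs

### A.1 Notation and elementary estimates

Except in the proof of Proposition 1, all parameters lie in $\Theta_{2L}$ and $n\ge n'\ge3$. The constant $C$ may change between lines.

**Pattern moments.** For $i+i'\le n$ and $l+l'\le n'$, the moment
$$\mathbb E[P^i(1-P)^{i'}Q^l(1-Q)^{l'}]$$
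is the mean of a $[0,1]$-valued function of $(c,d)$. That function is the probability that randomly ordered rollouts begin with a prescribed pattern. Let $\operatorname{dist}(\vartheta,\tilde\vartheta)$ be the largest difference between corresponding pattern moments. It is at most the total variation distance. We prove all upper bounds under the weaker assumption $\operatorname{dist}\le u$.

**Bounds on the transform.** Put $\ell_0=n+\beta n'$. Since $Z\ge\max\{1,e^{\ell_0\theta-2Ln'}\}$,
$$\frac{e^{x\theta}}{Z(\theta)}\le e^{2Ln'}e^{-|\theta|/(2L)}\qquad\text{for }\frac1{2L}\le x\le\ell_0-\frac1{2L}.\tag{3}$$
Thus $|M|,|M'|,|M''|\le e^{Cn}$ on the corresponding vertical strip. Also,
$$e^{x\theta}(1-\rho)/Z\ge e^{-Cn}\qquad\text{for }|\theta|\le2L,\ \ 0\le x\le\ell_0.\tag{4}$$

**Lemma 1.** *Let $X\subset\mathbb R$ be finite, with at most $\kappa$ points in any closed unit interval. Let $w\in\mathbb C$ and a positive integer $\Lambda$ satisfy $|w-x|\le\Lambda$ for all $x\in X$. At most $2\kappa$ points have $|\operatorname{Re}w-x|<1$. The product of $|w-x|/\Lambda$ over the other points is at least $e^{-2\kappa\Lambda}$.*

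*Proof.* For each integer $i\ge0$, at most $2\kappa$ points have $i\le|\operatorname{Re}w-x|<i+1$. The product is therefore at least $(\Lambda!/\Lambda^\Lambda)^{2\kappa}\ge e^{-2\kappa\Lambda}$. ∎

### A.2 Proof of Proposition 1 and a quantitative version

**The sign.** Put $\Psi=\log M$ and $\varepsilon=s\beta-r$. By (1),
$$S=\int_0^{\varepsilon}\!\!\int_0^1\Psi''(r+\beta+x+y)\,dx\,dy.\tag{5}$$
The arguments lie between $\beta$ and $\max\{n+\beta,\,1+n'\beta\}<\ell_0$. There $\Psi''$ is the variance of $\theta$ under a tilt of $F$ with positive density, so it is finite and positive. This proves (i).

**Identification.** Let $\beta=r/s$, and let $\tilde\vartheta$ have the same count law. Since $n\ge2$ identifies $\operatorname{Var}(P)$, the law $\tilde F$ is not a point mass. Part (i) gives $\tilde\beta=r/s$. The ratio $\bar P(0,s+1)/\bar P(r,1)=e^{\gamma s}$ then identifies $\gamma$.

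On the response curve, $p^r$ equals
$$R(p,q)=p^r\{1-(1-q)^s\}+e^{-\gamma s}q^s(1-p)^r .$$
Because $R(p,0)=0$, we have $\mathbb ER(P,Q)=\int(1-\rho)p^r\,dF$. Hence
$$\pi_0=\frac{\mathbb EP^r-\mathbb ER(P,Q)}{\mathbb E[P^r(1-P)^G]}.$$
All these moments are identified when $n\ge r+G$. ∎

**Quantitative version.** For parameters in $\Theta_{2L}$, the arguments in (5) lie in the range of (3). Estimates (3) and (4), together with the two separated intervals charged by $F$, give $e^{-Cn}\le\Psi''\le e^{Cn}$. The four cells in $S$ are at least $e^{-Cn}$, so $\operatorname{dist}\le u$ implies $|S-\tilde S|\le e^{Cn}u$. Applying (5) to both parameters gives $|s\tilde\beta-r|\le e^{Cn}(|s\beta-r|+u)$. Consequently,
$$|\tilde\beta-\beta|\le e^{Cn}(h+u)\qquad\text{if }r<n\text{ and }s<n'.\tag{6}$$

### A.3 Proof of Theorem 1(i) (lower bound)

**Lemma 2.** *Let $\vartheta\in\Theta_L$ satisfy (H), with $\pi_0=0$ and $h>0$. Put $\bar h=\min\{h,1\}$ and $h_0=1/(32Ln')$.*

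*(a) If $0<\delta\le\bar he^{-Cnn'}$, some $(\tilde F,\beta+\delta,\gamma,0)\in\Theta_{2L}$ has count law $\mathsf P_\vartheta$.*

*(b) Suppose $h\le h_0$, $J\ge1$ is an integer, and $\xi:=e^{Cn}(h/h_0)^J\le1$. If $0<\delta\le he^{-CnsJ}$, some such parameter has count law within total variation $\xi$ of $\mathsf P_\vartheta$.*

*Proof.* Write $\tilde\beta=\beta+\delta$. Taking $C$ large ensures $n'\delta\le\bar h/(16L)$.

**Reduction to interpolation.** Consider
$$\tilde F=F+g(\theta)e^{L\theta}\mathbf 1\{\theta<-L\}\,d\theta,\qquad|g|\le1 .$$
This measure is nonnegative by (H). Let $\tilde Z$ be $Z$ with $\tilde\beta$ in place of $\beta$, and define
$$A(w)=\int_{-\infty}^{-L}\frac{e^{(w+L)\theta}g(\theta)}{\tilde Z(\theta)}\,d\theta,\qquad M_0(w)=\int\frac{e^{w\theta}}{\tilde Z}\,dF .$$
The function $A$ is holomorphic and bounded by $1$ on $\operatorname{Re}w\ge-1$. At the node $z=c+\tilde\beta d$, the change in $\bar P(c,d)$ is $e^{\gamma d}\{A(z)-v_z\}$, where
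$$v_z=M(z-\delta d)-M_0(z).$$
We must choose $g$ so that $A$ interpolates these values.

**Clusters and discs.** If $h>h_0$, the nodes are at least $h_0/2$ apart. Treat each as a cluster, and surround it with a disc of radius $\varrho=h_0/8$.

If $h\le h_0$, then $r\ge1$. Put $\tilde\varepsilon=s\tilde\beta-r$, so that $h/2\le|\tilde\varepsilon|\le3h/2$. Group the cells by $j=sc+rd$. Since
$$c+\tilde\beta d=(j+d\tilde\varepsilon)/s,$$
the nodes of cluster $j$ are distinct and lie within $\varrho/2$ of $j/s$, where now $\varrho=1/(8Ls)$. Use the disc of radius $\varrho$ centered at $j/s$.

In both cases the discs are disjoint, $\varrho\ge1/(Cn)$, and every node is at least $\varrho/2$ from every boundary circle.

**Extending the values.** We define a holomorphic function $v$ on each closed disc such that
$$v(z)=v_z\ \text{ at its nodes},\qquad|v|\le e^{Cn}\delta/\bar h.\tag{7}$$

For a cluster with one node, take $v$ constant. We have $\sup_\theta|\sigma(\tilde\beta\theta+\gamma)-\sigma(\beta\theta+\gamma)|\le C\delta$. The number $e^{\gamma d}v_z$ is the difference of the two values of $\bar P(c,d)$ computed with the same $F$. Hence $|v_z|\le e^{Cn}\delta$.

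For a larger cluster, set
$$D(w)=\frac{sw-j}{\tilde\varepsilon},\qquad v(w)=M(w-\delta D(w))-M_0(w).$$
Then $D=d$ at each node, and $|D|\le1/h$ on the disc. Such a cluster contains neither $(0,0)$ nor $(n,n')$, so its nodes lie in $[1/L,\ n+\tilde\beta n'-1/L]$. Both $w$ and $w-\delta D(w)$ therefore lie in the strip of (3). It follows that
$$|M(w-\delta D(w))-M(w)|\le e^{Cn}\delta/h .$$
Since $|\log Z-\log\tilde Z|\le n'\delta|\theta|$, applying (3) to both $Z$ and $\tilde Z$ gives $|M(w)-M_0(w)|\le e^{Cn}\delta$. This proves (7).

**Solving the interpolation problem.** For (a), let $X$ contain all nodes. For (b), let $X$ contain $J$ nodes from each cluster, or the whole cluster if it is smaller. A closed unit interval contains at most $\kappa$ points of $X$, where $\kappa=2(n'+1)$ in (a) and $\kappa=2sJ$ in (b).

For real coefficients $\alpha_x$, put
$$\phi(\theta)=\sum_{x\in X}\alpha_xe^{x\theta},\qquad\|\phi\|=\int_{-\infty}^{-L}\frac{|\phi|e^{L\theta}}{\tilde Z}\,d\theta,$$
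$$H(w)=\sum_{x\in X}\frac{\alpha_xe^{-L(x+L)}}{x-w},\qquad B(w)=\prod_{x\in X}\frac{w-x}{w+x+2L}.$$
On the line $\operatorname{Re}w=-L$, we have $|B|=1$ and
$$H(w)=\int_{-\infty}^{-L}\phi(\theta)e^{L\theta}e^{-(w+L)(\theta+L)}\,d\theta .$$
Since $\tilde Z\le e^{Cn}$ for $\theta\le-L$, this gives $|H|\le e^{Cn}\|\phi\|$ on the line. The product $HB$ is holomorphic to the right of the line and vanishes at infinity. By the maximum principle, $|HB|\le e^{Cn}\|\phi\|$ throughout that half-plane.

On the boundary circles, all $|w-x|$ and $|w+x+2L|$ are at most an integer $\Lambda\le Cn$. Lemma 1 gives
$$|B(w)|\ge\{\varrho/(2\Lambda)\}^{2\kappa}e^{-2\kappa\Lambda}\ge e^{-C\kappa n}.$$
Summing residues over the at most $(n+1)(n'+1)$ discs and using (7),
$$\Big|\sum_{x\in X}\alpha_xv_x\Big|=\Big|\sum_{\text{discs}}\frac1{2\pi i}\oint H(w)e^{L(w+L)}v(w)\,dw\Big|\le e^{C\kappa n}\frac{\delta}{\bar h}\|\phi\|.$$
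For the stated range of $\delta$, the right side is at most $\|\phi\|$. The Hahn–Banach theorem and $L^1$–$L^\infty$ duality now give a real $g$ with $|g|\le1$ and $A(x)=v_x$ for all $x\in X$.

**Completing the construction.** In (a), every cell probability is reproduced, so $\tilde F$ has mass one. It agrees with $F$ on $[-L,L]$, so the new parameter is in $\Theta_{2L}$.

In (b), let $z$ be an omitted node. On its disc, $A-v$ is bounded by $2$ and has $J$ zeros. Each zero is within $2n'h/s$ of $z$ and at least $\varrho/2$ from the boundary. Dividing out the zeros and applying the maximum principle,
$$|A(z)-v_z|\le2\Big(\frac{2n'h/s}{\varrho/2}\Big)^J=2(h/h_0)^J .$$
Multiplying by $e^{\gamma d}\binom nc\binom{n'}d$ and summing shows that the total absolute error in the cell probabilities is at most $\xi$. The mass of $\tilde F$ is then within $\xi$ of one. After normalization, the total variation error is at most $\xi$ and the parameter lies in $\Theta_{2L}$. ∎

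**The three lower bounds.** It suffices to treat each finite term of (2).

*First term.* Keep $F$ and increase $\beta$ by $u/(Cn')$. Coupling the post-RL rollouts shows that the count law moves by at most $u$. Since $u\le1/n\le1/3$, this gives $\omega\ge e^{-C\tau}$.

*Second term.* Lemma 2(a) gives $\omega\ge e^{-\lambda-Cnn'}$.

*Third term.* Fix a large constant $C_1$. If $\lambda\le C_1n$ or $\lambda\ge\tau$, this term is at least $\tau/C_1$, and the first bound suffices. Otherwise $h=e^{-\lambda}\le h_0$ and $e^{Cn}/h_0\le h^{-1/2}$. Take $J=\lceil2\tau/\lambda\rceil\le3\tau/\lambda$. Then $\xi\le h^{J/2}\le u$, and Lemma 2(b) gives $\omega\ge\exp(-\lambda-Cns\tau/\lambda)$. ∎

### A.4 Proof of Theorem 1(ii) (upper bound)

We construct a polynomial that is tiny on one response curve but detects a point off it. Fix integers $1\le b\le a$, put $\ell=a+\beta b$, and consider the subgrid of nodes $c+\beta d$ with $0\le c\le a$ and $0\le d\le b$.

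**Lemma 3.** *Suppose these nodes are distinct, and list them as $z_0,z_1,\dots$. For real $t$, define $f(c+\beta d)=e^{td}$. Its divided differences satisfy*
$$\mu:=\max_{j\ge ab}\,(4\ell)^j\big|f[z_0,\dots,z_j]\big|\ \ge\ \frac{|e^t-1|}{2\beta+3+e^t}.$$

*Proof.* Let $\Pi$ be the polynomial interpolating $f$ at all the nodes, and put $k=ab$. Differentiating Newton's formula gives, on $[0,\ell]$,
$$\frac{|\Pi^{(k)}|}{k!}\le\sum_{j\ge k}\mu(4\ell)^{-j}\binom jk\ell^{j-k}\le\mu\ell^{-k}.$$
The polynomial $\Pi(z+1)-\Pi(z)$ vanishes at $a(b+1)\ge k$ nodes in $[0,\ell-1]$. The polynomial $\Pi(z+\beta)-e^t\Pi(z)$ vanishes at $(a+1)b\ge k$ nodes in $[0,\ell-\beta]$. The interpolation remainder formula therefore gives, on these respective intervals,
$$|\Pi(z+1)-\Pi(z)|\le2\mu,\qquad|\Pi(z+\beta)-e^t\Pi(z)|\le(1+e^t)\mu .$$

Let $N_0$ and $N_1$ be the maxima of $|\Pi|$ on $[0,1]$ and $[\beta,\beta+1]$. The second inequality gives $|N_1-e^tN_0|\le(1+e^t)\mu$. Every point of either interval is an integer translate, by at most $\beta+1$, of a point of the other. The first inequality thus gives $|N_1-N_0|\le2(\beta+1)\mu$. Finally, $N_0\ge\Pi(0)=1$. Combining these proves the lemma. ∎

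Measure the crowding of the subgrid by
$$\Xi=\max_i\prod_{l\ne i:\ |z_i-z_l|<1}|z_i-z_l|^{-1},$$
with $\Xi=\infty$ if two nodes coincide. By Lemma 1, each product has at most $4(b+1)$ factors.

For an integer $K$, let $\mathcal V$ be the space with basis
$$p^i(1-p)^{(K+1)a-i}q^l(1-q)^{b-l},\qquad0\le i\le(K+1)a,\quad0\le l\le b.$$
Write $\|R\|_1$ for the sum of the absolute coefficients of $R$ in this basis. Let $\Gamma$ be the response curve of $\vartheta$.

**Lemma 4.** *There is $K=K(L)$ with the following property. Let $|\theta_0|\le2L$, and put*
$$p_0=\sigma(\theta_0),\qquad q_0=\sigma(\tilde\beta\theta_0+\tilde\gamma),\qquad t=(\tilde\beta-\beta)\theta_0+\tilde\gamma-\gamma.$$
*Some $R\in\mathcal V$ satisfies*
$$|R(p_0,q_0)|\ge|t|/C,\qquad\sup_\Gamma|R|\le e^{-ab},\qquad\|R\|_1\le e^{Cab}\min\{\Xi,e^{Cab^2}\}.$$

*Proof.* Use the coordinates $x=\operatorname{logit}p-\theta_0$ and $y=\operatorname{logit}q-\beta\theta_0-\gamma$. The curve $\Gamma$ is $y=\beta x$, and the given point is $(0,t)$. Note that $|t|\le C$, so $|e^t-1|\ge|t|/C$. Also, $p_0$ and $q_0$ are bounded away from $0$ and $1$.

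**A localizing weight.** With $k=\lfloor Kap_0\rfloor$, put
$$W=\Big(\frac p{p_0}\Big)^k\Big(\frac{1-p}{1-p_0}\Big)^{(K+1)a-k}\Big(\frac{1-q}{1-q_0}\Big)^b .$$
Then $W(p_0,q_0)=1$. For each cell of the subgrid, $We^{cx+dy}$ is a basis element of $\mathcal V$ times a coefficient at most $e^{C(K+1)a}$.

Let $\psi(x)=\log(1-p_0+p_0e^x)-p_0x$. We have
$$\Big(\frac p{p_0}\Big)^k\Big(\frac{1-p}{1-p_0}\Big)^{Ka-k}=\frac{e^{kx}}{(1-p_0+p_0e^x)^{Ka}}\le e^{|x|-Ka\psi(x)} .$$
The function $\psi$ is convex, $\psi(0)=\psi'(0)=0$, and $\psi''$ is bounded below on $[-1,1]$. So there is $\zeta=\zeta(L)>0$ with
$$\psi(x)\ge\zeta\min\{x^2,|x|\}\ge\zeta\{K^{-1/2}|x|-1/(4K)\}.$$
The remaining factors of $W$ are at most $(1-p_0)^{-a}(1-q_0)^{-b}$. Thus
$$W\le\exp\{C_0a-(\zeta\sqrt K-1)a|x|\},$$
where $C_0>0$ does not depend on $K$. Put $D_0=4e^{C_0+1}$. Since $\ell\le(1+2L)a$, we can fix $K$ so large that
$$W\le\exp\{C_0a-(D_0+1)\ell|x|\}.\tag{8}$$

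**Two nodes nearly coincide.** Suppose two nodes are within $e^{-(C_0+1)ab}$. Then $|s'\beta-r'|\le e^{-(C_0+1)ab}$ for some $0\le r'\le a$ and $1\le s'\le b$. Take
$$R=W(e^{s'y}-e^{r'x}).$$
At the given point, $|R|=|e^{s't}-1|\ge|t|/C$. On $\Gamma$, (8) gives
$$|R|\le W\,|s'\beta-r'|\,|x|e^{\ell|x|}\le e^{C_0a}|s'\beta-r'|\le e^{-ab}.$$
Also $\|R\|_1\le e^{Ca}$.

**All nodes are separated.** Otherwise $\Xi\le e^{Cab^2}$. Write $z_i=c_i+\beta d_i$, choose $j\ge ab$ attaining the maximum in Lemma 3, and take
$$R=(4\ell)^jW\sum_{i=0}^j\frac{e^{c_ix+d_iy}}{\prod_{l\le j,\ l\ne i}(z_i-z_l)} .$$
At the given point, $|R|=\mu\ge|t|/C$.

On $\Gamma$, the sum is a divided difference of $z\mapsto e^{zx}$, so its absolute value is at most $|x|^je^{\ell|x|}/j!$. Using (8) and $(D_0\ell|x|)^j/j!\le e^{D_0\ell|x|}$, we obtain
$$|R|\le e^{C_0a}(4/D_0)^j\le e^{-j}\le e^{-ab}.$$

Finally, $j<4ab$ and every node difference is at most $\ell$. Hence
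$$\|R\|_1\le e^{Cab}\max_i\prod_{l\ne i}\frac{\ell}{|z_i-z_l|}\le e^{Cab}\,\Xi,$$
where the product runs over the whole subgrid. The last step is Lemma 1 with $\kappa=2(b+1)$ and $\Lambda=\lceil\ell\rceil$. ∎

Put $K_1=2(K+1)$.

**Lemma 5.** *If $1\le b\le a$, $K_1a\le n$, $2b+1\le n'$ and $\operatorname{dist}(\vartheta,\tilde\vartheta)\le u$, then*
$$|\tilde\beta-\beta|\le Ce^{-ab/2}+\sqrt u\,e^{Cab}\min\{\Xi,e^{Cab^2}\}.\tag{9}$$

*Proof.* Let $\nu=(1-\tilde\rho)\tilde q\,\tilde F$, and regard each $R\in\mathcal V$ as a function of $\theta$ along the curve of $\tilde\vartheta$. The polynomial $QR(P,Q)^2$ vanishes at an excess zero. It is a combination of pattern monomials with total absolute coefficient at most $\|R\|_1^2$. Therefore
$$\int R^2\,d\nu=\mathbb E_{\tilde\vartheta}[QR^2]\le\sup_\Gamma R^2+u\|R\|_1^2.\tag{10}$$

Choose an orthonormal basis $(e_i)$ for the image of $\mathcal V$ in $L^2(\nu)$. Outside one $\nu$-null set, Cauchy–Schwarz gives
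$$R(\theta)^2\le\Big(\sum_ie_i(\theta)^2\Big)\int R^2\,d\nu\qquad\text{for all }R\in\mathcal V.$$
Moreover, $\int\sum_ie_i^2\,d\nu\le\dim\mathcal V\le Cab$. Each of the two separated intervals charged by $\tilde F$ has $\nu$-mass at least $1/C$. So they contain points $\theta_1$ and $\theta_2$, respectively, at which $R^2\le Cab\int R^2d\nu$ for every $R\in\mathcal V$.

Apply Lemma 4 at each point, and then (10). The two values $t_i=(\tilde\beta-\beta)\theta_i+\tilde\gamma-\gamma$ satisfy
$$|t_i|\le C\sqrt{ab}\,\big(e^{-ab}+\sqrt u\,e^{Cab}\min\{\Xi,e^{Cab^2}\}\big).$$
Since $|\tilde\beta-\beta|\le2L|t_1-t_2|$, the lemma follows. ∎

**Choosing the subgrid.** Write $\Delta=|\tilde\beta-\beta|$, and let $\zeta_1=\zeta_1(L)>0$ be sufficiently small. Taking $b=1$ and $a=\lfloor\zeta_1\min\{n,\tau\}\rfloor$ in (9) gives
$$\Delta\le Ce^{-\min\{n,\tau\}/C}.\tag{11}$$
If $a=0$, this is immediate from $\Delta\le2L$.

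Next, under the hypothesis of Theorem 1(ii),
$$\Delta\le Ce^{-\min\{\lambda,\tau\}/C}.\tag{12}$$
Indeed, (11) suffices if $\min\{\lambda,\tau\}$ is at most a large constant times $n$. Otherwise $\lambda>n$, so $h=e^{-\lambda}$, $r<n$ and $s<n'$, and (6) applies. This completes the case $h=0$.

Now let $h>0$. We claim that every subgrid with $a\le n$ and $b\le n'$ satisfies
$$\Xi\le(2n')^{4(b+1)}e^{\lambda b/s}.\tag{13}$$
If $h\ge1/(2n')$, all node gaps are at least $1/(2n')$, which suffices. Otherwise, consider two cells differing by $(-r',s')$, with $1\le s'\le b$. If this vector is not parallel to $(-r,s)$, then
$$s|s'\beta-r'|\ge|s'r-sr'|-s'h\ge1/2,$$
so the gap is at least $1/(2n')$. Since $r$ and $s$ are coprime, each cell has at most $b/s$ others in the parallel direction. Their gaps are at least $h\ge e^{-\lambda}$. Cells in the same row have gaps of at least $1$. This proves (13).

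Set
$$E_1=\min\{\tau,\ nn',\ ns\tau/\lambda\},\qquad a=\lfloor n/K_1\rfloor,\qquad b=\lfloor\zeta_1E_1/n\rfloor .$$
If $b\ge1$, then $b\le\zeta_1n'$, so the conditions of Lemma 5 hold, and $ab\ge E_1/C$. Both $nb$ and $\lambda b/s$ are at most $\zeta_1\tau$. By (13), the second term of (9) is at most $u^{1/4}$. Hence
$$\Delta\le Ce^{-E_1/C}.\tag{14}$$
If $b=0$, then $E_1\le\min\{n/\zeta_1,\tau\}$, and (14) follows from (11).

Since $E(\beta,u)\le\min\{\lambda,\tau\}+E_1$, the bounds (12) and (14) prove Theorem 1(ii). ∎

### A.5 Proof of Theorem 2 (minimax exponent)

**Lower bound.** Take $P$ uniform on $(0,1)$, $\gamma=\pi_0=0$, and $\beta=1+e^{-\lambda_0}$ with $\lambda_0\ge n$. This parameter lies in $\Theta_{L/2}$, using the intervals $[-2,-1/8]$ and $[1/8,2]$. It satisfies (H) with $L/2$ in place of $L$. Since $n'e^{-\lambda_0}\le1/2$, we have $(r,s)=(1,1)$ and $\lambda=\lambda_0$.

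Put $u=1/(2m)$. We choose $\lambda_0$ according to which term attains $E^\star$.

- If $E^\star=nn'$, take $\lambda_0=n$ and use the second term of (2).
- If $E^\star=\log m$, take $\lambda_0=n$ and use the first term.
- Otherwise $n\le\log m$. Take $\lambda_0=\sqrt{n\log m}$ and use the third term.

In every case $E(\beta,u)\le3E^\star$. Theorem 1(i), applied with $L/2$, supplies an alternative in $\Theta_L$ whose exponent differs by at least $e^{-CE^\star}$. The laws of the two $m$-prompt samples are within total variation $1/2$. Le Cam's inequality bounds the larger of the two risks below by a quarter of that difference.

**The estimator.** Estimate each pattern moment by the sample mean of its $[0,1]$-valued statistic. Choose $\hat\vartheta\in\Theta_L$ to minimize the largest discrepancy from these estimates, to within $m^{-1/4}/3$.

There are at most $(n+1)^4$ pattern moments, and $n\le m$. By Hoeffding's inequality, all estimates are within $m^{-1/4}/3$ of their means, except with probability at most $C/m$. On that event, $\operatorname{dist}(\vartheta,\hat\vartheta)\le m^{-1/4}$. The exceptional event contributes at most $C/m$ to the risk.

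The pointwise claim now follows from §A.4, because $E(\beta,m^{-1/4})\ge E(\beta,1/m)/4$.

**Uniform upper bound.** For every $\beta$, Lemma 5 gives, on the same event,
$$|\hat\beta-\beta|\le Ce^{-ab/2}+m^{-1/8}e^{Cab^2}.$$
For a small constant $\zeta_2=\zeta_2(L)$, take
$$a=\lfloor\zeta_2\min\{n,\log m\}\rfloor,\qquad b=\max\Big\{1,\ \Big\lfloor\zeta_2\min\big\{n',\sqrt{(\log m)/n}\big\}\Big\rfloor\Big\}.$$
If $a=0$, then $E^\star$ is bounded and there is nothing to prove. Otherwise the conditions of Lemma 5 hold, $ab\ge E^\star/C$, and $ab^2\le\zeta_2\log m$. For small $\zeta_2$, the second term is at most $m^{-1/16}$. Since $E^\star\le\log m$, the risk is at most $Ce^{-E^\star/C}$. ∎
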